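# Splitting Methods for Separable Convex Programming That Correct Only the Multiplier: The Rates $O(1/t)$ and $O(t^{-2/m})$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The augmented Lagrangian of a convex program with $m$ linearly coupled blocks can be minimized block by block, in parallel or sequentially. With the classical multiplier update, both schemes may diverge. We ask what can be achieved by changing only this update, leaving the subproblems and the penalty as they are. Assume that a saddle point exists and that the subproblems are solvable. For the parallel scheme, we give an update under which the objective error and the constraint violation of the last iterate are $O(1/t)$. For the sequential scheme, which is the direct extension of ADMM, an update of fractional order gives $O(t^{-2/m})$. Neither smoothness nor strong convexity is needed. As dimension-free bounds on the constraint violation of the last iterate, both rates are optimal among deterministic updates that observe only the constraint residuals.

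**Key words:** *convex programming, multi-block ADMM, parallel splitting, fractional differences, last iterate, lower bounds*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

## 1 Introduction

We study the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\subseteq\mathbb R^{n_i}\Big\}.\tag{1.1}$$

Here $m\ge2$, the functions $\theta_i$ are closed, proper and convex, the sets $\mathcal X_i$ are closed and convex, and $b\in\mathbb R^l$. Splitting a data matrix into low-rank, sparse and noise parts is a typical example with $m=3$ [22].

Write $u=(x_1,\dots,x_m)$, $\theta(u)=\sum_i\theta_i(x_i)$ and $Au=\sum_iA_ix_i$. For a fixed penalty matrix $H\succ0$, let

$$\mathcal L(u,\lambda)=\theta(u)-\lambda^\top(Au-b)+\tfrac12\|Au-b\|_H^2 .$$

The *sequential sweep* and the *parallel sweep* are, for $i=1,\dots,m$,

$$x_i^k\in\operatorname*{argmin}_{x_i\in\mathcal X_i}\mathcal L(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^{k-1},\dots,x_m^{k-1},\lambda^{k-1}),\tag{1.2}$$

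$$x_i^k\in\operatorname*{argmin}_{x_i\in\mathcal X_i}\mathcal L(x_1^{k-1},\dots,x_{i-1}^{k-1},x_i,x_{i+1}^{k-1},\dots,x_m^{k-1},\lambda^{k-1}).\tag{1.3}$$

Classically, a sweep is followed by the update

$$\lambda^k=\lambda^{k-1}-Hr^k,\qquad r^k:=Au^k-b.\tag{1.4}$$

For $m=2$, (1.2) with (1.4) is the alternating direction method of multipliers (ADMM) [4]. Its averaged iterates have error $O(1/t)$, while the sharp exponent for its last iterate is $1/2$ [2]. In the other cases (1.4) can fail. The sequential scheme may diverge for $m=3$ [1], and the parallel scheme already for $m=2$ [7].

The usual remedies act on the primal side, by correcting the output of the sweep [7, 8] or by adding proximal terms [3]. The convergence results known to us for the unchanged sweep (1.2) with $m\ge3$ need more structure. Examples are strong convexity of $m-1$ functions [13], or an error bound together with a small, problem-dependent dual stepsize [9].

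The methods known to us with an $O(1/t)$ rate for the last iterate also change the primal step. They extrapolate and let the penalty grow [12, 18], or they apply Halpern's anchoring [6] to the whole primal-dual iterate [10, 14, 19].

Tao [21] argued against primal corrections, because they destroy the low rank of the subproblem solutions. Algorithm 2a of that paper, with unit correction stepsize, corrects only the multiplier [21, Remark 3.6]. Up to the shift $\lambda^k\mapsto\lambda^k-Hr^k$, it is the unchanged sweep (1.3) followed by a replacement for (1.4). It converges for every $m$. Its $O(1/t)$ rate, however, is proved for an average of iterates, which again need not have low rank. This suggests the following question.

> *If only the multiplier update may be changed, how fast can the iterates produced by (1.2) or (1.3) approach optimality and feasibility?*

We answer it for deterministic updates based on the residuals $r^k$, assuming a saddle point and solvable subproblems.

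Our first result is an $O(1/t)$ rate for the last iterate of the parallel sweep and of two-block ADMM (Theorem 4.1).

Our second result concerns the sequential sweep with any number of blocks. The update (1.4) sums the residuals, and we replace this sum by a *fractional sum of order $2/m$*. This gives the ergodic rate $O(t^{-2/m})$ and reduces to classical ADMM when $m=2$ (Theorem 4.2). For $m\ge3$, a damped version has the same rate for the last iterate (Theorem 4.4).

Our third result is that no such update improves either exponent for the last iterate, when the dimension is allowed to grow with $t$ (Theorem 5.1). Thus the optimal rate for three-block ADMM in this class is $t^{-2/3}$. For the sequential sweep with $m\ge3$, no averaging of the iterates restores $O(1/t)$.

Several of our tools are borrowed. Combining subgradient inequalities and checking positivity on the unit circle is the method of Zames–Falb and Willems–Brockett [23, 24], brought into optimization in [11]. Fractional differences are classical [15]. Our vanishing damping is modeled on [6], and constant damping of the multiplier appears in [5]. The lower bound uses Nemirovsky's rotation argument [16], an inequality of Szegő [20], and a configuration of vectors known from the study of Bargmann invariants [17].

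Section 2 proves two basic inequalities. Section 3 presents the updates, Section 4 their rates, and Section 5 the lower bounds. Section 6 concludes.

## 2 Preliminaries

### 2.1 Variational Characterization

We assume throughout that the subproblems have minimizers, any of which may be chosen. We also assume that (1.1) has a saddle point $(u^*,\lambda^*)$. That is, $u^*$ is feasible, $\theta(u^*)$ is finite, and

$$\Delta(u):=\theta(u)-\theta(u^*)-(\lambda^*)^\top(Au-b)\ge0\qquad\text{on }\mathcal X_1\times\dots\times\mathcal X_m .$$

Since $|\theta(u)-\theta(u^*)|\le\Delta(u)+\|\lambda^*\|_{H^{-1}}\|Au-b\|_H$, it suffices to bound $\Delta$ and the residual.

**Definition 2.1.** A *multiplier rule* is a sequence of deterministic maps $\lambda^k=\Phi_k(r^1,\dots,r^k)$. The maps may be nonlinear. They may depend on $m$, the $A_i$, $b$, $H$, $u^0$, $\lambda^0$ and the total number $t$ of iterations, but not on the $\theta_i$ or $\mathcal X_i$.

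In all proofs we take $H=I$. This amounts to replacing $(A_i,b,\lambda)$ by $(H^{1/2}A_i,H^{1/2}b,H^{-1/2}\lambda)$. We attach the following data to the two sweeps, and put $\beta=1-\alpha$.

| sweep | $L\in\mathbb R^{m\times m}$ | $\alpha$ | $\kappa$ | $\bar\lambda$ |
|---|---|---|---|---|
| (1.2) | $L_{ij}=1$ if $j\le i$, otherwise $0$ | $2/m$ | $1$ | $\lambda^0$ |
| (1.3) | identity | $1$ | $1/m$ | $\lambda^0-H(Au^0-b)$ |

The matrix $L$ acts blockwise on $(\mathbb R^l)^m$, and $\mathbf 1\mu$ denotes $(\mu,\dots,\mu)$.

Fix a feasible $u$ with $\theta(u)<\infty$. For $k\ge1$ let

$$e_i^k=A_i(x_i^k-x_i),\qquad \delta^k=\theta(u^k)-\theta(u)-\langle\bar\lambda,r^k\rangle,\qquad \mu^k=\lambda^k-\bar\lambda-r^k .$$

Then $r^k=\sum_ie_i^k$. In Sections 2–4, these sequences, $r$, and all auxiliary sequences are *zero for $k\le0$*. The starting point enters through

$$h_i=\lambda^0-\bar\lambda-\sum_j(1-L_{ij})A_j(x_j^0-x_j).$$

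Thus $h_i=-\sum_{j>i}A_j(x_j^0-x_j)$ for (1.2), and $h_i=A_i(x_i^0-x_i)$ for (1.3). Define

$$g^1=h-Le^1,\qquad g^k=\mathbf 1\mu^{k-1}-L(e^k-e^{k-1})\quad(k\ge2).\tag{2.1}$$

**Lemma 2.2.** *Let $M\in\mathbb R^{t\times t}$ have nonpositive off-diagonal entries and nonnegative row sums. For either sweep and any multipliers,*

$$\sum_{k,j=1}^tM_{kj}\langle g^k,e^j\rangle\ge\sum_{k,j=1}^tM_{kj}\delta^j .$$

*Proof.* The optimality condition of the $i$th subproblem is

$$\theta_i(x_i')\ge\theta_i(x_i^k)+\langle g_i^k+\bar\lambda,A_i(x_i'-x_i^k)\rangle\qquad\forall x_i'\in\mathcal X_i .$$

Sum over $i$, with $u'=u^j$ if $j\ge1$ and $u'=u$ if $j=0$. This gives $\langle g^k,e^k-e^j\rangle\ge\delta^k-\delta^j$. Add these inequalities with weight $-M_{kj}$ for $1\le j\ne k$, and with the $k$th row sum as the weight for $j=0$. □

In other words, if each $g^k$ is paired with a nonnegative combination of the differences $e^k-e^j$, then replacing $\langle g^k,e^j\rangle$ by $\delta^j$ gives a lower bound.

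### 2.2 Fractional Differences

For real $a$, let $\nabla^a$ be convolution with the Taylor coefficients of $(1-q)^a$. We write $\nabla^ay^k$ for $(\nabla^ay)^k$. Then $\nabla y^k=y^k-y^{k-1}$ and $\nabla^a\nabla^{a'}=\nabla^{a+a'}$. For $0\le a\le1$ we use the following elementary facts.

* One has $(1-q)^a=1-\sum_{n\ge1}p_nq^n$, where $p_n\ge0$, $\sum_np_n\le1$ and $p_{n+1}=\frac{n-a}{n+1}p_n$.
* The coefficients of $(1-q)^{-a}$ are nonnegative and nonincreasing. The first $t$ of them sum to
$$W_t(a)=\prod_{j=1}^{t-1}\Big(1+\frac aj\Big),\qquad t^a\le W_t(a)\le3t^a .$$
* If $(Ky)^k=ky^k$, differentiating the generating function gives
$$\nabla^a(Ky)^k=k\nabla^ay^k+a\nabla^{a-1}y^{k-1}.\tag{2.2}$$

Fix $t$. Put $q=e^{-\mathrm i\omega}$ and $\hat y=\sum_{k=1}^ty^kq^k$. If $f(q)=\sum_{n\ge0}f_nq^n$ belongs to the Hardy space $H^1$, as $(1-q)^a$ does for $a>-1$, then

$$\sum_{k=1}^t\langle(f*y)^k,s^k\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(q)\,\hat s^*\hat y\,d\omega .\tag{2.3}$$

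We also need the weighted norm

$$|s|_t^2:=\frac1{2\pi}\int_{-\pi}^\pi|1-q|^{-\beta}\|\hat s\|^2d\omega\ \ge\ 2^{-\beta}\sum_{k=1}^t\|s^k\|^2 .\tag{2.4}$$

The next lemma is the source of the exponent $2/m$.

**Lemma 2.3.** *Let $v^k\in(\mathbb R^l)^m$ be arbitrary and $s^k=\sum_iv_i^k$. For the data of either sweep,*

$$\mathcal Q_t(v):=\sum_{k=1}^t\Big(\langle L\nabla^\alpha v^k,v^k\rangle+\kappa\langle\nabla^{-\beta}s^{k-1},s^k\rangle\Big)\ge\frac1m|s|_t^2 .$$

*Proof.* By (2.3) and conjugate symmetry, it suffices to prove that for $0<\omega<\pi$,

$$\operatorname{Re}\big[(1-q)^\alpha\hat v^*L\hat v+\kappa q(1-q)^{-\beta}\|\hat s\|^2\big]\ge\frac1m|1-q|^{-\beta}\|\hat s\|^2 .\tag{2.5}$$

For the parallel sweep this follows from $\operatorname{Re}(1-q)\ge0$ and $\|\hat v\|^2\ge\|\hat s\|^2/m$.

For the sequential sweep, put $\varphi=(\pi-\omega)/2$ and $\psi=\alpha\varphi\in(0,\pi/m)$. Then $1-q=2\cos\varphi\,e^{\mathrm i\varphi}$ and $q=-e^{2\mathrm i\varphi}$. The left side of (2.5) equals

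$$|1-q|^{-\beta}\Big[2\cos\varphi\,\operatorname{Re}(e^{\mathrm i\psi}\hat v^*L\hat v)-\cos(\varphi+\psi)\|\hat s\|^2\Big].\tag{2.6}$$

Let $S_j=\hat v_1+\dots+\hat v_j$ and $S_0=0$, so that $\hat v^*L\hat v=\sum_j(\|S_j\|^2-S_{j-1}^*S_j)$. The numbers $\rho_j=\sin((j+1)\psi)/\sin(j\psi)$ are positive for $j<m$. They satisfy $\rho_1=2\cos\psi$ and $\rho_j=2\cos\psi-1/\rho_{j-1}$. Hence, for $2\le j\le m$,

$$2\cos\psi\,\|S_j\|^2-2\|S_{j-1}\|\|S_j\|\ge\rho_j\|S_j\|^2-\rho_{j-1}\|S_{j-1}\|^2 .$$

Summing gives $2\operatorname{Re}(e^{\mathrm i\psi}\hat v^*L\hat v)\ge\rho_m\|\hat s\|^2$. Since $m\psi=2\varphi$, the bracket in (2.6) is at least $\|\hat s\|^2$ times

$$\frac{\sin(2\varphi+\psi)}{2\sin\varphi}-\cos(\varphi+\psi)=\frac{\sin(\alpha\varphi)}{2\sin\varphi}\ge\frac\alpha2=\frac1m .$$

The last inequality is the concavity of the sine. □

## 3 The New Multiplier Rules for Solving (1.1)

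All three methods start from an arbitrary pair $(u^0,\lambda^0)$ and accept any $H\succ0$.

### 3.1 Algorithm 1

The first rule covers the two cases in which $\alpha=1$.

> **Algorithm 1: the $k$th iteration**
>
> Step 1. Compute $u^k$ by (1.3), or by (1.2) in the case $m=2$.
>
> Step 2. With $\kappa$ and $\bar\lambda$ belonging to the chosen sweep, set $\lambda^k=\bar\lambda+Hr^k+\mu^k$, where
> $$(k+1)\mu^k=(k-1)\mu^{k-1}-\kappa H\big(kr^k-(k-1)r^{k-1}\big)-\frac{2k}mHr^k.\tag{3.1}$$

**Remark 3.1.** For two-block ADMM, Step 2 simplifies to

$$\lambda^k=\frac2{k+1}\lambda^0+\frac{k-1}{k+1}\big(\lambda^{k-1}-Hr^k\big).$$

### 3.2 Algorithms 2 and 3

The other two rules use the sequential sweep, so $\alpha=2/m$ and $\beta=1-2/m$.

> **Algorithm 2 ($m\ge2$): the $k$th iteration**
>
> Step 1. Compute $u^k$ by (1.2).
>
> Step 2. With $\gamma=2^\alpha/m$, set
> $$\lambda^k=\lambda^0-\gamma H\nabla^{-\alpha}r^k=\lambda^0-\gamma H\sum_{j=1}^k\binom{k-j+\alpha-1}{k-j}r^j .$$

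> **Algorithm 3 ($m\ge3$): the $k$th iteration**
>
> Step 1. Compute $u^k$ by (1.2).
>
> Step 2. With $\gamma=1/(4m)$ and $\xi^0=0$, set
> $$\xi^k=\frac{k-\alpha}{k+1}\,\xi^{k-1}-\gamma Hr^k,\qquad\lambda^k=\lambda^0+\nabla^\beta\xi^k.\tag{3.2}$$

**Remark 3.2.** For $m=2$, Algorithm 2 has $\alpha=\gamma=1$ and is exactly ADMM. For $m\ge3$, both rules form a linear combination of $k$ stored vectors of $\mathbb R^l$ at step $k$.

For these two methods we take $u=u^*$ in Section 2.1 and write

$$\zeta^k=\lambda^k-\lambda^0,\qquad\zeta^*=\lambda^*-\lambda^0,\qquad\sigma=\nabla^\beta r,\qquad\Delta^k=\Delta(u^k)=\delta^k-\langle\zeta^*,r^k\rangle .$$

The initial distance $d$ is defined by

$$d^2=\sum_{i=1}^{m-1}\Big\|\sum_{j>i}A_j(x_j^0-x_j^*)\Big\|_H^2+\|\lambda^0-\lambda^*\|_{H^{-1}}^2 .$$

When $H=I$, this is $\|h\|^2+\|\zeta^*\|^2$.

**Lemma 3.3.** *For the sweep (1.2), any multipliers and any $t\ge1$,*

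$$\nabla^{-\alpha}\Delta^t+\frac1m|\sigma|_t^2\le2d^2+\sum_{k=1}^t\langle\zeta^{k-1}-\zeta^*,\sigma^k\rangle .$$

*Proof.* Let $v=\nabla^\beta e$. Each $v^k$ is a nonnegative combination of the differences $e^k-e^j$ with $0\le j<k$. Lemma 2.2 therefore gives

$$\sum_{k=1}^t\langle g^k,v^k\rangle\ge\sum_{k=1}^t\nabla^\beta\delta^k=\nabla^{-\alpha}\Delta^t+\sum_{k=1}^t\langle\zeta^*,\sigma^k\rangle .$$

We have $\nabla e=\nabla^\alpha v$, $\sum_iv_i=\sigma$ and $\mu=\zeta-\nabla^{-\beta}\sigma$. By (2.1), the left side equals

$$-\mathcal Q_t(v)+\sum_{k=1}^t\langle\zeta^{k-1},\sigma^k\rangle+\langle h,e^1\rangle .$$

By Lemma 2.3, it remains to show that $\langle h,e^1\rangle\le2d^2$. We know that $\langle g^1,e^1\rangle\ge\delta^1\ge\langle\zeta^*,r^1\rangle$ and $2\langle Le^1,e^1\rangle=\|e^1\|^2+\|r^1\|^2$. These give $\|e^1\|^2\le2\langle h,e^1\rangle+\|\zeta^*\|^2$. Inserting this in $\langle h,e^1\rangle\le\|h\|^2+\frac14\|e^1\|^2$ yields $\langle h,e^1\rangle\le2\|h\|^2+\frac12\|\zeta^*\|^2$. □

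## 4 Convergence Rate

### 4.1 The $O(1/t)$ Rate for Algorithm 1

**Theorem 4.1.** *Let $u$ be feasible with $\theta(u)<\infty$. Put $D^2=\sum_i\|A_i(x_i^0-x_i)\|_H^2$ for the parallel sweep, and $D^2=2\|A_2(x_2^0-x_2)\|_H^2$ for two-block ADMM. For every $t\ge1$, Algorithm 1 satisfies*

$$\theta(u^t)-\theta(u)-\bar\lambda^\top r^t+\frac t{2m}\|r^t\|_H^2\le\frac{D^2}{2t}.\tag{4.1}$$

*In particular, with $u=u^*$ and $\Lambda=\|\lambda^*-\bar\lambda\|_{H^{-1}}$,*

$$\Delta(u^t)\le\frac{D^2+m\Lambda^2}{2t},\qquad\|Au^t-b\|_H\le\frac{\sqrt m\,D+2m\Lambda}{t}.\tag{4.2}$$

*Proof.* Put

$$v^k=ke^k-(k-1)e^{k-1},\qquad s^k=kr^k-(k-1)r^{k-1}.$$

Let $G^1=2g^1$ and $G^k=kg^k-(k-2)g^{k-1}$ for $k\ge2$. We estimate $S=\sum_{k=1}^t\langle G^k,v^k\rangle$ from both sides.

In $S$, the vector $g^k$ with $k<t$ is paired with

$$e^k+k(k-1)(e^k-e^{k-1})+(k^2-1)(e^k-e^{k+1}).$$

The vector $g^t$ is paired with $te^t+t(t-1)(e^t-e^{t-1})$, and $g^1$ receives one further copy of $e^1$. Lemma 2.2 applies and gives

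$$S\ge\sum_{k=1}^t2\big(k\delta^k-(k-1)\delta^{k-1}\big)=2t\delta^t .$$

On the other hand, $\nabla v^k=k\nabla e^k-(k-2)\nabla e^{k-1}$. By (2.1) and (3.1), for $k\ge2$,

$$G^k=-L\nabla v^k-\mathbf 1\Big(\kappa s^{k-1}+\frac2m(k-1)r^{k-1}\Big).$$

For $k=1$ the same formula holds with the extra term $2h-Le^1$. Moreover,

$$2\sum_{k=1}^t\langle(k-1)r^{k-1},s^k\rangle=t^2\|r^t\|^2-\sum_{k=1}^t\|s^k\|^2 .$$

Consequently,

$$S=-\mathcal Q_t(v)+\frac1m\sum_{k=1}^t\|s^k\|^2-\frac{t^2}m\|r^t\|^2+\langle2h-Le^1,e^1\rangle .$$

Since $\beta=0$, the first two terms have a nonpositive sum by Lemma 2.3. The last term is at most $\|h\|^2$ when $L=I$. In the two-block case it is at most $2\|h\|^2$, because $\langle Le^1,e^1\rangle\ge\frac12\|e^1\|^2$. This proves (4.1).

For $u=u^*$ we have $\delta^t\ge\Delta(u^t)-\Lambda\|r^t\|$. Thus

$$\Delta(u^t)+\frac t{2m}\|r^t\|^2\le\frac{D^2}{2t}+\Lambda\|r^t\|,$$

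which implies both bounds in (4.2). □

### 4.2 The $O(t^{-2/m})$ Ergodic Rate for Algorithm 2

**Theorem 4.2.** *Let $m\ge2$, let $\{u^k\}$ be generated by Algorithm 2, and form the convex combination*

$$\bar u^t=\frac1{W_t(\alpha)}\sum_{k=1}^t\binom{t-k+\alpha-1}{t-k}u^k .$$

*Then $\Delta(\bar u^t)\le2md^2\,t^{-2/m}$ and $\|A\bar u^t-b\|_H\le4md\,t^{-2/m}$.*

*Proof.* Here $\nabla\zeta=-\gamma\sigma$, so

$$\sum_{k=1}^t\langle\zeta^{k-1}-\zeta^*,\sigma^k\rangle=\frac{\|\zeta^*\|^2-\|\zeta^t-\zeta^*\|^2}{2\gamma}+\frac\gamma2\sum_{k=1}^t\|\sigma^k\|^2 .$$

Since $\gamma/2=2^{-\beta}/m$, Lemma 3.3 and (2.4) give

$$\nabla^{-\alpha}\Delta^t+\frac1{2\gamma}\|\zeta^t-\zeta^*\|^2\le\Big(2+\frac1{2\gamma}\Big)d^2 .$$

As $1/m\le\gamma\le1$, it follows that $\nabla^{-\alpha}\Delta^t\le2md^2$ and $\|\zeta^t\|\le4d$. Now use the convexity of $\Delta$, the identity $A\bar u^t-b=-\zeta^t/(\gamma W_t(\alpha))$, and $W_t(\alpha)\ge t^\alpha$. □

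### 4.3 The $O(t^{-2/m})$ Last-Iterate Rate for Algorithm 3

Here $\beta\ge1/3$ and $\gamma=1/(4m)$. By (2.4), every sequence $s$ satisfies

$$\gamma\sum_{k=1}^t\|s^k\|^2\le\frac1{2m}|s|_t^2.\tag{4.3}$$

Put $B_0=0$, $B_k=W_k(\beta)$ and $\eta^k=\xi^{k-1}/(k+1)$. The recursion in (3.2) reads

$$\nabla\xi+(1+\alpha)\eta=-\gamma r.\tag{4.4}$$

**Lemma 4.3.** *For Algorithm 3 with $H=I$ and every $t\ge1$,*

$$|\sigma|_t^2\le26m^2d^2,\qquad\|\xi^t\|\le4dB_t,\qquad\sum_{k=1}^t\Delta^k\le13md^2B_t .$$

*Proof.* Let $\chi=\nabla^{-\alpha}\eta$. Apply $\nabla^\beta$ to (4.4) and to $\xi^{k-1}=(k+1)\eta^k$, using (2.2) in the second case. This gives

$$-\gamma\sigma=\nabla\zeta+(1+\alpha)\nabla\chi,\qquad\zeta^{k-1}=(k+1)\nabla\chi^k+\beta\chi^{k-1}.$$

Therefore

$$\begin{aligned}-\gamma\sum_{k=1}^t\langle\zeta^{k-1},\sigma^k\rangle={}&\frac12\|\zeta^t\|^2+\frac{(1+\alpha)\beta}2\|\chi^t\|^2\\&+\sum_{k=1}^t\Big[(1+\alpha)\Big(k+1-\frac\beta2\Big)\|\nabla\chi^k\|^2-\frac12\|\nabla\zeta^k\|^2\Big].\end{aligned}$$

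Each bracket is at least $-\gamma^2\|\sigma^k\|^2$, because $1+\alpha\le k+1-\beta/2$ and

$$\tfrac12\|\nabla\zeta^k\|^2\le\gamma^2\|\sigma^k\|^2+(1+\alpha)^2\|\nabla\chi^k\|^2 .$$

Also $-\gamma\sum_{k\le t}\sigma^k=\zeta^t+(1+\alpha)\chi^t$. Completing the squares in $\zeta^t$ and $\chi^t$, we obtain

$$-\gamma\sum_{k=1}^t\langle\zeta^{k-1}-\zeta^*,\sigma^k\rangle\ge\frac12\|\zeta^t-\zeta^*\|^2-\frac1\beta\|\zeta^*\|^2-\gamma^2\sum_{k=1}^t\|\sigma^k\|^2 .$$

Lemma 3.3 and (4.3) now yield

$$\nabla^{-\alpha}\Delta^t+\frac1{2m}|\sigma|_t^2+2m\|\zeta^t-\zeta^*\|^2\le(2+12m)d^2\le13md^2 .$$

All three terms on the left are nonnegative. This proves the first claim. It also shows that $\|\zeta^t\|\le4d$ and $\nabla^{-\alpha}\Delta^t\le13md^2$ for all $t$. Applying $\nabla^{-\beta}$, whose coefficients are nonnegative, gives the other two claims. □

**Theorem 4.4.** *There is an absolute constant $C$ such that, for all $m\ge3$ and $t\ge1$, Algorithm 3 satisfies*

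$$\Delta(u^t)\le Cm^3d^2\,t^{-2/m},\qquad\|Au^t-b\|_H\le Cm^2d\,t^{-2/m}.$$

*Proof.* We apply Lemmas 2.2 and 2.3 a second time, now to weighted increments. Put

$$v^k=(k-1)\nabla e^k,\qquad s^k=(k-1)\nabla r^k,\qquad\tilde g^k=(k-1)g^k,$$

and let $S=\sum_{k=1}^t\langle\nabla^\alpha\tilde g^k,v^k\rangle$.

*Step 1: a lower bound for $S$.* Write $(1-q)^\alpha=1-\sum_np_nq^n$ and fix $j$. Let $\pi_n=(j+n-1)p_n$ for $1\le n\le t-j$, and $\pi_{t-j+1}=0$. These numbers are nonincreasing, since

$$\frac{n-\alpha}{n+1}\cdot\frac{j+n}{j+n-1}\le1 .$$

In $S$, the vector $g^j$ is paired with $j-1$ times

$$v^j-\sum_{n=1}^{t-j}p_nv^{j+n}=(j-1)(e^j-e^{j-1})+\sum_{n=1}^{t-j}(\pi_n-\pi_{n+1})(e^j-e^{j+n}).$$

So Lemma 2.2 applies. The operator $\nabla^\alpha$ maps the sequence $(k-1)_{k\ge1}$ to $(B_{k-1})_{k\ge1}$, and $kB_k-(k-1)B_{k-1}=B_k+\beta B_{k-1}$. Hence

$$S\ge\sum_{k=1}^t(k-1)B_{k-1}\nabla\delta^k=tB_t\delta^t-\sum_{k=1}^t(B_k+\beta B_{k-1})\delta^k.\tag{4.5}$$

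*Step 2: an upper bound for $S$.* The weight $k-1$ removes $h$ from (2.1), so $\tilde g^k=-Lv^k+\mathbf 1(K\zeta-Kr)^{k-1}$. Since $\nabla(Kr)=s+r$, we have $\nabla^\alpha(Kr)=\nabla^{-\beta}(s+r)$. By (2.2) and (3.2),

$$\nabla^\alpha(K\zeta)^k=k\nabla\xi^k+\alpha\xi^{k-1}=-\xi^k-\gamma(k+1)r^k .$$

It follows that $S=-\mathcal Q_t(v)-E-R$, where

$$E=\sum_{k=1}^t\langle\nabla^{-\beta}r^{k-1},s^k\rangle,\qquad R=\sum_{k=1}^{t-1}\langle\gamma k(k+1)r^k+k\xi^k,\ r^{k+1}-r^k\rangle .$$

Let $\Pi$ be the Taylor polynomial of degree $t-1$ of $(1-q)^{-\beta}$. On the indices $1,\dots,t$ we have $r=\Pi*\sigma$, and $|\Pi|\le B_t$ on the unit circle. Apply (2.3) with $f=q(1-q)^{-\beta}\Pi$. The Cauchy–Schwarz inequality and Lemma 4.3 give

$$|E|\le B_t|\sigma|_t|s|_t\le\frac1{2m}|s|_t^2+13m^3d^2B_t^2 .$$

By (4.4), $k\xi^k-(k-1)\xi^{k-1}=-\gamma kr^k+(1-\alpha k)\eta^k$. When $R$ is summed by parts, the two sums $\gamma\sum_kk\|r^k\|^2$ cancel, leaving

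$$\begin{aligned}R={}&\frac\gamma2t(t+1)\|r^t\|^2+t\langle\xi^t,r^t\rangle+\sum_{k=1}^t(\alpha k-1)\langle\eta^k,r^k\rangle\\&-\frac\gamma2\sum_{k=1}^{t-1}k(k+1)\|r^{k+1}-r^k\|^2 .\end{aligned}$$

The quantity subtracted in the second line is at most $\gamma\sum_k\|s^k\|^2\le|s|_t^2/(2m)$. Also $|\alpha k-1|\,\|\eta^k\|\le\|\xi^{k-1}\|\le4dB_k$. By Lemma 2.3, $\mathcal Q_t(v)$ absorbs both copies of $|s|_t^2/(2m)$. Thus

$$S\le-\frac{t^2}{8m}\|r^t\|^2+4dtB_t\|r^t\|+4d\sum_{k=1}^tB_k\|r^k\|+13m^3d^2B_t^2.\tag{4.6}$$

*Step 3: conclusion.* Combine (4.5) and (4.6). Use $|\delta^k-\Delta^k|\le d\|r^k\|$, Lemma 4.3 and $26m\le3m^3$ to get

$$tB_t\Delta^t+\frac{t^2}{8m}\|r^t\|^2\le16m^3d^2B_t^2+5dtB_t\|r^t\|+6d\sum_{k=1}^tB_k\|r^k\| .$$

Let $X_k=k\|r^k\|/B_k$ and $\bar X_t=\max_{k\le t}X_k$. Since $B_{k+1}-B_k=\beta B_k/k$ and $B_t\le t$,

$$\sum_{k=1}^t\frac{B_k}k=\frac{B_{t+1}-1}\beta\le3B_t .$$

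Hence $\sum_{k\le t}B_k\|r^k\|\le3B_t^2\bar X_t$. Dividing by $B_t^2$, we find for every $t$ that

$$\frac{t\Delta^t}{B_t}+\frac{X_t^2}{8m}\le16m^3d^2+23d\bar X_t.\tag{4.7}$$

At an index where $\bar X_t$ is attained, this gives $\bar X_t^2\le128m^4d^2+184md\bar X_t$. So $\bar X_t\le74m^2d$, and then (4.7) gives $t\Delta^t/B_t\le600m^3d^2$. Finally, $B_t/t\le3t^{-2/m}$. □

By lower semicontinuity, every cluster point of the sequence $\{u^k\}$ generated by Algorithm 1 or Algorithm 3 solves (1.1).

## 5 Optimality of the Rates

**Theorem 5.1.** *For each $m\ge2$ there is $\varepsilon_m>0$ with the following property. Let $t\ge1$, $l\ge9t+12$, $H=A_1=\dots=A_m=I_l$, $u^0=0$ and $\lambda^0=0$. Fix a sweep and a multiplier rule.*

*1) There is an instance of (1.1) with linear $\theta_i$, subspaces $\mathcal X_i$, $b=0$ and a saddle point $(0,\lambda^*)$ with $\|\lambda^*\|\le1$, such that for all real $c_1,\dots,c_t$,*

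$$\Big\|\sum_{k=1}^tc_kr^k\Big\|\ge\Big|\sum_{k=1}^t\frac kt\,c_k\Big|\cdot\begin{cases}m/(2t)&\text{for the sweep (1.3)},\\ \varepsilon_mt^{-2/m}&\text{for the sweep (1.2)}.\end{cases}$$

*2) For the sweep (1.2), there is an instance with $\theta_i=0$, subspaces $\mathcal X_i$ and a saddle point $(u^*,0)$ with $\|u^*\|^2\le2$, such that every affine combination $\bar u$ of $u^0,\dots,u^t$ satisfies*

$$\|A\bar u-b\|\ge\varepsilon_mt^{-1/2-1/m}.$$

Part 1 with $c_t=1$ and all other $c_k=0$ shows that the exponents in Theorems 4.1 and 4.4 are optimal. For the parallel sweep, the term $2m\Lambda/t$ in (4.2) is optimal up to a factor of $4$. Part 1 also covers the uniform average and the average in Theorem 4.2, since both have $\sum_kkc_k\ge t/2$. Part 2 excludes the rate $O(1/t)$ for every choice of averaging weights when $m\ge3$.

*Proof.* In this proof $r^0=Au^0-b=-b$.

*Step 1: the residual recursion.* Suppose that $\theta_i(x)=\langle y,x\rangle$ for all $i$, and that $\mathcal X_i$ is a subspace with orthogonal projector $P_i$. Block $i$ moves by $-P_i(r+y-\lambda^k)$, where $r$ is the residual that it sees. Therefore

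$$r^{k+1}=r^k+T(\lambda^k-r^k-y),\tag{5.1}$$

where $T=\sum_iP_i$ for (1.3), and $T=I-(I-P_m)\cdots(I-P_1)$ for (1.2).

*Step 2: eigenvalues of $T$.* Let $w=e^{2\pi\mathrm i/m}$ and $0\le\tau\le1$. In $\mathbb C^2$, viewed as $\mathbb R^4$, put

$$\phi_j=(\sqrt{1-\tau},\ w^{-j}\sqrt\tau),\qquad P_j=I-\phi_j\phi_j^*.$$

Then $\phi_m=\phi_0$ and $\phi_j^*\phi_{j-1}=1-\tau+\tau w$. For (1.2), $\phi_0$ is therefore an eigenvector of $T$ with eigenvalue $1-(1-\tau+\tau w)^m$. For (1.3), $T=m\operatorname{diag}(\tau,1-\tau)$. So every point of the set

$$\Omega=\{1-(1-\tau+\tau w)^m:0\le\tau\le1\}\ \text{ for (1.2)},\qquad\Omega=[0,m]\ \text{ for (1.3)}$$

occurs as an eigenvalue.

*Step 3: polynomial inequalities.* Let $P$ be a complex polynomial of degree at most $n$. For (1.3), Markov's inequality gives

$$|P'(0)|\le\frac{2n^2}m\max_\Omega|P|.\tag{5.2}$$

For (1.2) we use Szegő's theorem [20]. It states that if $\Gamma$ is the boundary of a convex polygon, and the unbounded component of $\mathbb C\setminus\Gamma$ has angle $a\pi$ at a vertex $z_0$, then

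$$|P'(z_0)|\le C_\Gamma\,n^a\max_\Gamma|P| .$$

Take the regular polygon with vertices $w^j$, for which $a=1+2/m$. The map $z\mapsto1-z^m$ sends its boundary onto $\Omega$. Applying the theorem to $P(1-z^m)$ at $z_0=1$ gives

$$|P'(0)|\le C_mn^{1+2/m}\max_\Omega|P|.\tag{5.3}$$

For $m=2$ we have $\Omega=[0,1]$, and (5.3) is again Markov's inequality.

For part 1, let $\nu=1$ and $n=t-1$, and apply (5.2) or (5.3) to $zp(z)$. For part 2, let $\nu=1/2$ and $n=t$, and apply (5.3) to $zp(z)^2$. In each case

$$|p(0)|\le M\max_{z\in\Omega}|z|^\nu|p(z)|\qquad(\deg p\le n).\tag{5.4}$$

Here $M=2t^2/m$ or $M=C_mt^{1+2/m}$ in part 1, and $M^2=C_m(2t+1)^{1+2/m}$ in part 2.

*Step 4: one instance for all polynomials.* By (5.4) and separation, the functional $p\mapsto p(0)/M$ lies in the convex hull of the functionals $p\mapsto e^{\mathrm i\vartheta}|z|^\nu p(z)$, with $z\in\Omega$ and $\vartheta\in\mathbb R$. Carathéodory's theorem and the Cauchy–Schwarz inequality give $N\le2t+3$ points $z_j\in\Omega\setminus\{0\}$ and weights $\pi_j\ge0$ with $\sum_j\pi_j\le1$, such that

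$$\sum_{j=1}^N\pi_j|z_j|^{2\nu}|p(z_j)|^2\ge\frac{|p(0)|^2}{M^2}\qquad(\deg p\le n).$$

Let $\mathcal E$ be the orthogonal sum of the $N$ corresponding examples from Step 2. Its real dimension is at most $8t+12$. Denote its subspaces by $V_i=\operatorname{range}P_i$. Let $f_j$ be a unit eigenvector for $z_j$ in the $j$th summand, and put $f=\bigoplus_j\sqrt{\pi_j}\,|z_j|^\nu f_j$. For real polynomials of degree at most $n$,

$$\|p(T)f\|\ge|p(0)|/M.\tag{5.5}$$

In part 1, take $b=0$ and $y=-\bigoplus_j\sqrt{\pi_j}\,(|z_j|/z_j)f_j$. Then $Ty=-f$, $\|y\|\le1$, and $(0,y)$ is a saddle point.

In part 2, take $y=0$ and $b=-f$. The vector $Tf_j=z_jf_j$ is the sum over $i$ of the vectors $P_i(I-P_{i-1})\cdots(I-P_1)f_j\in V_i$. Their squared norms add up to $1-|1-z_j|^2\le2|z_j|$. Multiplying them by $-\sqrt{\pi_j|z_j|}/z_j$ and summing over $j$ produces a feasible $u^*$ with $\|u^*\|^2\le2$.

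*Step 5: placing the instance in $\mathbb R^l$.* We construct a real linear isometry $U:\mathcal E\to\mathbb R^l$, and use the data $\mathcal X_i=UV_i$, $Uy$ and $Ub$. For these data, (5.1) holds with $UTU^\top$ and $Uy$ in place of $T$ and $y$.

Let $\mathcal K_k$ be the real span of the vectors $T^jf$, with $j<k$ in part 1 and $j\le k$ in part 2. Choose $U$ on $\mathcal K_0$ arbitrarily. This fixes the right-hand side, and hence the maps $\Phi_k$.

Suppose that $U$ is defined on $\mathcal K_k$, and that $r^k\in U\mathcal K_k$ and $\lambda^0,\dots,\lambda^k$ are determined. Require all later extensions to map $\mathcal E\ominus\mathcal K_k$ orthogonally to $\lambda^k$. Then $U^\top\lambda^k$ lies in $\mathcal K_k$ and is already determined. Extend $U$ to $\mathcal K_{k+1}$, subject to all requirements so far. Now (5.1) determines $r^{k+1}\in U\mathcal K_{k+1}$, and the rule determines $\lambda^{k+1}$. After $t$ steps, extend $U$ to $\mathcal E$. All these extensions exist because $l\ge\dim\mathcal E+t$.

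Since $U^\top(\lambda^k-r^k)\in\mathcal K_k$ for $k<t$, induction in (5.1) gives $r^k=Up_k(T)f$ for $k\le t$, with real polynomials $p_k$ of degree at most $n$. In part 1 they satisfy $p_k(0)=k$, and in part 2 they satisfy $p_k(0)=1$. Applying (5.5) to $\sum_kc_kp_k$ proves both assertions. □

## 6 Conclusions

Under the assumptions of Section 2.1, both block decompositions of the augmented Lagrangian can be repaired through the multiplier alone. Among deterministic rules based on residuals, the best dimension-free rate for the last iterate is $1/t$ for the parallel sweep and $t^{-2/m}$ for the sequential sweep. In this sense the parallel sweep is strictly faster as soon as $m\ge3$.

Our upper bounds concern objective values and feasibility, and we have not proved that the whole sequence of iterates converges. The lower bounds do not cover randomized rules or rules that observe the individual vectors $A_ix_i^k$. If arbitrary combinations of the sequential iterates are allowed as output, our results place the optimal exponent between $2/m$ and $1/2+1/m$.
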